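\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bY}{\mathbf{Y}}

\begin{document}
\title[Weighted Nadaraya--Watson forecasts]{Optimal rates for weighted Nadaraya--Watson forecasts of time series with heavy tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to logarithmic factors, how accurately weighted Nadaraya--Watson estimators can forecast the conditional quantiles of a stationary time series, for every tail index and every polynomial rate of $\beta$-mixing. A maximum entropy estimator with no tuning parameter attains the optimal exponent. Without mixing, nonnegative weights cost one dimension: the exponent $2/(d+4)$ becomes $2/(d+5)$. For a range of heavy tails, they lose a power of the sample size against local linear weights at every polynomial mixing rate. For autoregressions there is no such loss, and no mixing condition is needed.
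\end{abstract}
\maketitle

\section{Introduction}
A prediction interval for a time series should have the right coverage given the observed past. To build one, we need the conditional distribution at the state that the series has just reached. This state is random and depends on the sample. If the tails are heavy, it often lies where there are few observations.

Local linear smoothing adapts to such irregular designs by using negative weights (Fan and Gijbels, 1996), so it need not produce a distribution function. Hall, Wolff and Yao (1999) introduced the weighted Nadaraya--Watson estimator of a conditional distribution to obtain the same accuracy from nonnegative weights. Cai (2002) proved that the two methods agree to first order for strongly mixing series. Mathew, Hareesh and Kattumannil (2024) chose the weights by maximum entropy and proposed the method for forecasting series with heavy tails. These limit theorems concern a fixed state with positive density, where the tails play no role. They leave open whether nonnegative weights keep the local linear accuracy at the state where the forecast is made.

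Known risk bounds do not answer this question. The optimal rates of Stone (1982), their extension to unbounded covariates by Kohler, Krzy\.zak and Walk (2009), and the theory of distributional regression of Kunkel, Trabs and Gneiting (2026) assume independence. He and Yang (2026) obtain minimax calibration rates at the future state, for $\beta$-mixing series with a compactly supported density bounded below and smoothness at most one. Dai, Wu and Politis (2026) prove the validity of kernel prediction intervals for weakly dependent Markov processes. Without mixing, Sart (2014) bounds an empirical risk for transition densities on a compact set, and Han, Jana and Wu (2021) find optimal prediction rates for finite chains.

We answer the question for conditional distributions with two bounded derivatives in a $d$-dimensional covariate. If the covariate has tail index $\alpha>0$ and mixing coefficients of order $j^{-b}$, $b\ge0$, then the best coverage error for nonnegative weights is $n^{-\kappa}$ up to logarithms, where
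\begin{equation}\label{kappa}
\kappa=\min\left\{\frac{\alpha}{\alpha+d},\ \frac{2}{d+4},\ \frac{b+2/(d+5)}{1+b(1+d/\alpha)}\right\}.
\end{equation}
For signed weights the third term is absent, whatever the dependence. The main step is a geometric inequality, Lemma \ref{geom}, which bounds how often a sequence can leave the local convex hull of its own past.

Section 2 defines the estimator and its conditional quantiles. Section 3 states the matching upper and lower bounds, the comparison with signed weights and the result for autoregressions. Section 4 gives two examples. All proofs are in the Appendix.

\section{Weighted Nadaraya--Watson estimator}
Let $\{(Y_t,Z_t)\}_{t\in\mathbb Z}$ be strictly stationary with values in $\R^d\times\R$. Write $P(A|y)$ for the conditional law of $Z_t$ given $Y_t=y$, and $F(z|y)$ for its distribution function. We observe $(Y_1,Z_1),\dots,(Y_n,Z_n)$ and the current state $y=Y_{n+1}$. By a \emph{weighted Nadaraya--Watson estimator} we mean any estimator
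\begin{equation}\label{wnw}
\widehat P(A)=\sum_{t=1}^n p_t\one(Z_t\in A),\qquad p_t\ge0,\quad \sum_{t=1}^n p_t=1,
\end{equation}
whose weights are functions of $Y_1,\dots,Y_{n+1}$. The kernel is absorbed into the weights. We put $\widehat F(z)=\widehat P((-\infty,z])$.

The usual constraint $\sum p_t(Y_t-y)=0$ may have no solution, or may force large weights onto a few observations. We replace it by the penalty
\[
B(p)=\Big|\sum_{t=1}^n p_t(Y_t-y)\Big|+\sum_{t=1}^n p_t|Y_t-y|^2,
\]
and we cap the weights. Let $\mathcal S_k$ be the set of probability vectors with all $p_t\le1/k$. Call $k\in\{1,2,4,\dots\}$ \emph{admissible} if $B(p)\le k^{-1/2}$ for some $p\in\mathcal S_k$. Let $\hat k$ be the largest admissible value, with $\hat k=1$ if there is none, and put $\eta=\hat k^{-1/2}/\log n$. The \emph{maximum entropy estimator} uses the weights
\begin{equation}\label{maxent}
\hat p=\operatorname*{argmax}_{p\in\mathcal S_{\hat k}}\Big\{-\eta\sum_{t=1}^n p_t\log p_t-B(p)\Big\}.
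\end{equation}
The entropy lies in $[0,\log n]$, so $B(\hat p)\le2\hat k^{-1/2}$ when $\hat k$ is admissible.

Write the norm in $B(p)$ as a maximum of linear forms. The minimax theorem and a Lagrange multiplier for $\sum p_t=1$ then give
\begin{equation}\label{form}
\hat p_t=\min\big\{1/\hat k,\ e^{(a-u_t)/\eta}\big\},\qquad u_t=\lambda\cdot(Y_t-y)+|Y_t-y|^2,
\end{equation}
for some $|\lambda|\le1$. The constant $a$ makes the weights sum to one and can be taken in $[\min u_t-1,\max u_t]$. Thus $\hat p$ is a Gaussian kernel, exponentially tilted and capped. The use of entropy follows Mathew et al. (2024). Related weights appear in Arroyo and Ortiz (2006) and in Gupta, Gray and Olshen (2006).

\subsection{Conditional quantile estimators}
For $0<\tau<1$ let $\hat q_\tau=\inf\{z:\widehat F(z)\ge\tau\}$. If $F(\cdot|y)$ is continuous, then
\begin{equation}\label{cover}
\sup_{0<\tau<1}|F(\hat q_\tau|y)-\tau|=\sup_z|\widehat F(z)-F(z|y)|.
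\end{equation}
We therefore study the first of the risks
\[
R_n=\E\sup_z|\widehat F(z)-F(z|Y_{n+1})|,\qquad
R_n'=\sup_{A\text{ Borel}}\E|\widehat P(A)-P(A|Y_{n+1})|.
\]
The second is appropriate when one forecast distribution is issued to many users, each interested in a different event.

\section{Asymptotic Properties}
Fix $L\ge1$, $\alpha>0$ and $b\ge0$. Let $\mathcal F_t$ be generated by $Y_t$ and all pairs $(Y_i,Z_i)$ with $i<t$. We use the following conditions.

\smallskip
\noindent A1. $\PP(Z_t\in A\mid\mathcal F_t)=P(A|Y_t)$ for every Borel set $A$.

\noindent A2. For every Borel set $A$, the gradient of $y\mapsto P(A|y)$ exists, has norm at most $L$ and is $L$-Lipschitz.

\noindent A3. $\PP(|Y_t|>T)\le LT^{-\alpha}$ for $T\ge1$.

\noindent A4. For $j\ge1$,
\[
\beta(j):=\E\sup_{D\in\sigma(Y_t,\,t\ge j)}|\PP(D\mid Y_t,\,t\le0)-\PP(D)|\le Lj^{-b}.
\]

Let $\mathcal P(\alpha,b)$ be the class of stationary processes satisfying A1--A4. No density is assumed. For $b=0$ condition A4 is empty, and the process need not even be ergodic. Condition A1 holds for Markov series of order $d$ with $Y_t$ the vector of lags, and for conditionally independent responses. It makes $F(\hat q_\tau|Y_{n+1})$ the coverage of $(-\infty,\hat q_\tau]$ given all the data. Hence, for continuous $F$, the interval $[\hat q_\tau,\hat q_{1-\tau}]$ has mean absolute conditional coverage error at most $2R_n$, by (\ref{cover}).

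Put
\[
\kappa_0=\frac{\alpha}{\alpha+d},\qquad \kappa_1=\frac2{d+4},\qquad \kappa_2=\frac2{d+5},\qquad \kappa_3=\frac{b+\kappa_2}{1+b/\kappa_0},
\]
and $\kappa^*=\min(\kappa_0,\kappa_1)$. Then (\ref{kappa}) reads $\kappa=\min(\kappa^*,\kappa_3)$. Throughout, $C$ and $c$ are positive constants depending only on $d,L,\alpha,b$, and $n\ge C$.

\begin{theorem}\label{upper}
For every process in $\mathcal P(\alpha,b)$, the maximum entropy estimator satisfies
\[
\max(R_n,R_n')\le Cn^{-\kappa}(\log n)^{5/2}.
\]
The logarithm can be omitted if $b=0$, $\kappa_0\ne\kappa_2$ and, given the whole covariate process, the $Z_t$ are independent with laws $P(\cdot|Y_t)$.
\end{theorem}

The estimator does not use $\alpha$, $b$ or $L$. Knowing them would not improve the exponent.

\begin{theorem}\label{lower}
\textup{(i)} Every weighted Nadaraya--Watson estimator has $\sup_{\mathcal P(\alpha,b)}R_n\ge cn^{-\kappa}$.

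\textup{(ii)} Every estimator whose values are probability measures, however it depends on the data, has $\sup_{\mathcal P(\alpha,b)}R_n'\ge cn^{-\kappa}$.

If $b>0$ and $\kappa=\kappa_3$, both bounds hold with one known covariate process that does not depend on $n$. If also $b\ge1$, the densities of $Y_1$ and of $(Y_1,Y_t)$, $t>1$, under this process are uniformly bounded.
\end{theorem}

The next theorem shows that the term $\kappa_3$ is due to nonnegativity.

\begin{theorem}\label{signed}
There are signed weights, depending only on $\alpha$ and the covariates, for which $\max(R_n,R_n')\le Cn^{-\kappa^*}(\log n)^2$ throughout $\mathcal P(\alpha,0)$. For any estimator, each of the two risks is at least $cn^{-\kappa^*}$ for some i.i.d.\ process in this class.
\end{theorem}

The exponent $\kappa_3$ moves monotonically from $\kappa_2$ towards $\kappa_0$ as $b$ increases. Comparing it with $\kappa^*$ gives three cases.
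\begin{enumerate}
\item If $\alpha\le 2d/(d+3)$, then $\kappa=\kappa^*$ for all $b$. The tails alone determine the exponent.
\item If $2d/(d+3)<\alpha\le2d/(d+2)$, then $\kappa<\kappa^*$ for \emph{every} $b$.
\item If $\alpha>2d/(d+2)$, then $\kappa<\kappa^*$ exactly when
\[
b<\frac{2\alpha}{(d+5)\{\alpha(d+2)-2d\}}.
\]
\end{enumerate}
In the second case, the equivalence with local linear smoothing fails even under fast polynomial mixing and bounded joint densities, which are the usual hypotheses of the pointwise theory. The reason is that mixing coefficients place little restriction on rare excursions. During a slow excursion through a new region, the current state is always on the boundary of the relevant data, and heavy tails keep supplying new regions.

If only half-lines matter, the loss can be avoided by replacing the signed estimate of $F$ with a nearest distribution function. Theorem \ref{lower}(ii), whose proof uses highly irregular events, shows that no correction of this kind preserves the accuracy for all events.

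Smooth autoregressions behave better than their mixing coefficients suggest.

\begin{theorem}\label{ar}
Let $Y_t=(Z_{t-1},\dots,Z_{t-d})$ and assume only A1--A3. Then the maximum entropy estimator satisfies $\max(R_n,R_n')\le Cn^{-\kappa^*}(\log n)^5$.
\end{theorem}

We do not claim that the powers of $\log n$ in these theorems are sharp.

\section{Illustration}
Table 1 gives the exponents for two covariates. With Cauchy tails, the gap $\kappa^*-\kappa$ equals $1/(63b+21)$. It is small when mixing is fast, but it never closes.

\begin{table}[h]
\caption{Optimal exponents for $d=2$.}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & $\kappa$, $b=0$ & $\kappa$, $b=1$ & $\kappa$, $b=4$ & $\kappa^*$\\ \hline
$\alpha=1/2$ & $1/5$ & $1/5$ & $1/5$ & $1/5$\\ \hline
$\alpha=1$ & $2/7$ & $9/28$ & $30/91$ & $1/3$\\ \hline
$\alpha=2$ & $2/7$ & $1/3$ & $1/3$ & $1/3$\\ \hline
\end{tabular}
\end{table}

Next let $Z_t=m(Z_{t-1},\dots,Z_{t-d})+\varepsilon_t$ be stationary, with $\varepsilon_t$ independent of the past. Suppose that $m$ has bounded first and second derivatives and that $\varepsilon_t$ has a Student or symmetric stable law. Then A1 and A2 hold. By Theorem \ref{ar}, the coverage error is at most of order $n^{-2/(d+4)}$, up to logarithms, whenever A3 holds with $\alpha=2d/(d+2)$. A finite variance suffices for every $d$. For $d=1$ a moment of order $2/3$ suffices, which covers the stationary linear AR(1) model with Cauchy innovations.

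\section*{Appendix}
Fix an integer $k\ge1$ and numbers $0<h\le1\le T$. Sets of points are counted with multiplicity. Call $y$ \emph{exposed} relative to a finite set $S$ if, for some $|v|\le1/2$, fewer than $k$ points $x\in S$ satisfy
\begin{equation}\label{expo}
|x-y|^2-2v\cdot(x-y)\le h^2.
\end{equation}
A point exposed relative to $S$ is exposed relative to every subset of $S$.

Suppose $Y_{n+1}$ is not exposed relative to $\{Y_1,\dots,Y_n\}$. For each $v$, equal weights on $k$ points satisfying (\ref{expo}) make the average of its left side at most $h^2$. By the minimax theorem, one $p\in\mathcal S_k$ does this for all $v$, which means $B(p)\le h^2$. Thus
\begin{equation}\label{adm}
\text{if $k$ is not admissible, then $Y_{n+1}$ is exposed with $h=k^{-1/4}$.}
\end{equation}

For $\zeta\in\R^d$ let $r_1(\zeta,S)\le\dots\le r_k(\zeta,S)$ be the $k$ smallest values of $\min(1,|x-\zeta|)$, $x\in S$, padded with ones if necessary. Let $\Psi(\zeta,S)$ be their sum. This is a variant of the distance to a measure of Chazal, Cohen-Steiner and M\'erigot (2011). We use it as a potential. The idea of counting extreme points by displacing them along their normals goes back to Dudley (1974).

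\begin{Lemma}\label{geom}
For a list $\bx=(x_1,\dots,x_\ell)$, let $X(\bx,S)$ count the indices $t$ such that $|x_t|\le T$ and $x_t$ is exposed relative to $S\cup\{x_1,\dots,x_{t-1}\}$. Put
\[
N(\zeta)=\min\big(k,\ \#\{t:|x_t-\zeta|<r_k(\zeta,S)\}\big),\qquad \mathcal I=\int_{|\zeta|\le T+1}N(\zeta)\,d\zeta.
\]
Then, with $C$ depending only on $d$,
\[
X(\bx,S)\le CT^dkh^{-d-1}\qquad\text{and}\qquad X(\bx,S)\le Ch^{-d}(1+\ell/k)^{1/(d+1)}\,\mathcal I.
\]
\end{Lemma}

\begin{proof}
Deleting the $x_t$ with $|x_t|>T$ cannot decrease $X$ or increase $\mathcal I$, so assume there are none.

Let $y$ be exposed relative to a set $S'$, with vector $v$. Put $\rho=|v|+h$ and consider the tube
\[
U=\{y+\theta v+e:\ 1/4\le\theta\le1/2,\ |e|\le h/4\}.
\]
Its volume satisfies $|U|\ge c\rho h^{d-1}$. Let $\zeta=y+\theta v+e\in U$. If $x=y+u$ violates (\ref{expo}), then
\[
|x-\zeta|^2-|y-\zeta|^2=\theta(|u|^2-2v\cdot u)+(1-\theta)|u|^2-2e\cdot u\ge \frac{h^2}4-2|e|^2\ge\frac{h^2}8 .
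\]
Also $|y-\zeta|\le\min(\rho,1)/2$. Hence
\begin{equation}\label{drop}
r_k(\zeta,S')\ge\big(|y-\zeta|^2+h^2/8\big)^{1/2}\ge|y-\zeta|+\frac{h^2}{16\rho}.
\end{equation}
Adding $y$ to $S'$ lowers $\Psi(\zeta,S')$ by $(r_k(\zeta,S')-|y-\zeta|)_+$. Add the $x_t$ one at a time, and let $U_t,\rho_t$ correspond to the exposed ones. We obtain
\[
G(\zeta):=\Psi(\zeta,S)-\Psi(\zeta,S\cup\bx)\ge\sum_{t\text{ exposed}}\frac{h^2}{16\rho_t}\one(\zeta\in U_t).
\]
Each summand has integral at least $ch^{d+1}$. Since $G\le k$ and $G$ vanishes for $|\zeta|>T+1$, the first bound follows.

For the second, let $\Omega=\{N=k\}$, so that $|\Omega|\le\mathcal I/k$. By (\ref{drop}), every exposed $t$ with $\zeta\in U_t$ satisfies $|x_t-\zeta|<r_k(\zeta,S)$. So a point $\zeta\notin\Omega$ lies in at most $N(\zeta)$ tubes. Therefore at most $Ch^{-d}\mathcal I$ tubes have half or more of their volume outside $\Omega$. Each remaining tube contributes at least $ch^{d+1}$ to $\int_\Omega G$.

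The function $G$ is Lipschitz and compactly supported. Away from finitely many hyperplanes and spheres, the order of the truncated distances is locally constant. There $\Psi(\cdot,S\cup\bx)$ arises from $\Psi(\cdot,S)$ by exchanging at most $N(\zeta)$ terms, each of them $1$-Lipschitz. So $|\nabla G|\le2N$ almost everywhere. H\"older's inequality and the Sobolev inequality $\|G\|_{d/(d-1)}\le C\|\nabla G\|_1$, with the supremum norm when $d=1$, give
\[
\int_\Omega G\le C|\Omega|^{1/d}\,\mathcal I\le C(\mathcal I/k)^{1/d}\,\mathcal I.
\]
With $s=\mathcal I/(kh^d)$ we have shown that $X/k\le C(s+s^{1+1/d})$. If $s\le1$, this is enough. If $s>1$, use $X\le\ell$ to get
\[
X/k\le(\ell/k)^{1/(d+1)}(X/k)^{d/(d+1)}\le C(\ell/k)^{1/(d+1)}s.\qedhere
\]
\end{proof}

\begin{Lemma}\label{prob}
Let $\{Y_t\}$ be stationary, and let $e_n(T)$ be the probability that $|Y_{n+1}|\le T$ and $Y_{n+1}$ is exposed relative to $\{Y_1,\dots,Y_n\}$. For every integer $1\le\ell\le n/3$, with $C$ depending only on $d$,
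\begin{align}
e_n(T)&\le CT^dkh^{-d-1}/n,\label{nomix}\\
e_n(T)&\le2\beta(\ell)+CT^dkh^{-d}(1+\ell/k)^{1/(d+1)}(\log n)/n.\label{mix}
\end{align}
\end{Lemma}

\begin{proof}
For $t\le n$, the $n$ states preceding $Y_t$ include $Y_1,\dots,Y_{t-1}$. By stationarity, $ne_n(T)\le\E X((Y_1,\dots,Y_n),\emptyset)$, and Lemma \ref{geom} gives (\ref{nomix}).

Let $J=\lfloor n/(3\ell)\rfloor$. Consider the blocks $\bY_j=(Y_{(2j-2)\ell+1},\dots,Y_{(2j-1)\ell})$, $j\le J+1$, and let $S$ be the union of the first $J$. As above, $\ell e_n(T)\le\E X(\bY_{J+1},S)$.

Let $\nu$ be the law of a block and $\nu_j$ the law of $\bY_j$ given the earlier blocks. Their expected total variation distance is at most $\beta(\ell)$. The random measure
\[
\bar\nu=\frac1J\sum_{j=1}^J\nu_j\wedge\nu
\]
is therefore dominated by $\nu$ and has expected mass at least $1-\beta(\ell)$. Replace $\nu_{J+1}$ by $\nu$, and then $\nu$ by $\bar\nu$. Since $0\le X\le\ell$, this gives
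\begin{equation}\label{replace}
\ell e_n(T)\le2\ell\beta(\ell)+\E\int X(\bx,S)\,\bar\nu(d\bx).
\end{equation}
The cost is $2\beta(\ell)$ per observation, whereas making all blocks independent would cost $J\beta(\ell)$.

Fix $\zeta$. For $0\le r\le1$ let $g_r(\bx)=\min(1,k^{-1}\#\{t:|x_t-\zeta|<r\})$, and write $\nu g=\int g\,d\nu$. These functions increase with $r$. For $i=0,\dots,J$ let $g^{(i)}=\inf\{g_r:\nu g_r\ge i/J\}$, omitting those $i$ for which the set is empty. Every $g_r$ dominates some $g^{(i)}$ with $\nu(g_r-g^{(i)})\le1/J$.

For any $g$ with values in $[0,1]$ we have $\nu_je^{-g}\le\exp(-\nu_jg/2)$. Hence $\exp\sum_{j\le J}\{\nu_jg/2-g(\bY_j)\}$ has mean at most one, and Jensen's inequality gives
\[
\E\max_i\sum_{j=1}^J\big\{\tfrac12\nu_jg^{(i)}-g^{(i)}(\bY_j)\big\}\le\log(J+1).
\]
At the random radius $r=r_k(\zeta,S)$ we have $\sum_{j\le J}g_r(\bY_j)\le1$ and $N(\zeta)=kg_r(\bx)$. It follows that
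\[
\E\int N(\zeta)\,\bar\nu(d\bx)\le\frac kJ\{3+2\log(J+1)\}.
\]
Integrate over $|\zeta|\le T+1$, insert the second bound of Lemma \ref{geom} in (\ref{replace}), and use $J\ell\ge n/6$. This proves (\ref{mix}).
\end{proof}

Since later covariates may depend on earlier responses, we bound the stochastic error uniformly over the possible weights.

\begin{Lemma}\label{noise}
Assume A1 and A2. Let $\mathcal W$ be a class of functions $\R^d\to[0,C_0]$ that vanish for $|x|>n^{2/\alpha}$, and suppose it has an $n^{-2}$-net in the supremum norm of size at most $n^{C_0}$. Let $\mathcal A$ consist of the half-lines $(-\infty,z]$ and one further Borel set. With probability at least $1-1/n$, for all $w\in\mathcal W$ and $A\in\mathcal A$,
\[
\Big|\sum_{t=1}^nw(Y_t)\{\one(Z_t\in A)-P(A|Y_t)\}\Big|\le C\sqrt{\log n}\,\Big\{\Big(\sum_{t=1}^nw(Y_t)^2\Big)^{1/2}+\frac1n\Big\},
\]
where $C$ may also depend on $C_0$.
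\end{Lemma}

\begin{proof}
Fix $w$ and $A$. Let $M$ be the sum on the left and $V=\sum w(Y_t)^2$. By A1 and Hoeffding's lemma, $\E\exp(\theta M-\theta^2V/8)\le1$ for all real $\theta$. Hence $\PP(|M|>s\sqrt v,\ V\le v)\le2e^{-2s^2}$ for $s,v>0$.

Take an $n^{-2}$-net of the ball $|x|\le n^{2/\alpha}$, and collect the quantiles of orders $j/n^2$ of $P(\cdot|x)$ for all $x$ in the net. The open and closed half-lines ending at these points, together with $\emptyset$ and $\R$, form a family of at most $n^C$ sets. By A2, every half-line lies between two of them whose difference has $P(\cdot|x)$-measure at most $Cn^{-2}$ throughout the ball.

Apply a union bound with $s=C\sqrt{\log n}$ over this family and the further Borel set, over the net of $\mathcal W$, and over dyadic $v\in[n^{-2},2C_0^2n]$. Passing to a general $w$ and, since $w\ge0$, to a general half-line costs at most $C\sqrt{\log n}/n$.
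\end{proof}

\noindent\textbf{Proof of Theorem \ref{upper}}:
With probability at least $1-2L/n$, all of $Y_1,\dots,Y_{n+1}$ lie in the ball of radius $n^{2/\alpha}$. On this ball, the weight functions in (\ref{form}) are indexed by $k$ and by parameters $(y,\lambda,a)$ of size at most $n^C$. They are Lipschitz in these parameters with constant $n^C$. So Lemma \ref{noise} applies, and $\sum\hat p_t^2\le1/\hat k$. By Taylor's theorem,
\[
\Big|\sum\hat p_tP(A|Y_t)-P(A|y)\Big|\le LB(\hat p).
\]
Outside an event of probability $C/n$, the error is therefore at most $C(\log n/\hat k)^{1/2}$. This is trivially true if no $k$ is admissible. As $2\hat k$ is never admissible,
\begin{equation}\label{sumk}
\max(R_n,R_n')\le\frac Cn+C\sqrt{\log n}\sum_{k=2^j\le2n}k^{-1/2}\,\PP(k\text{ is not admissible}).
\end{equation}

It remains to bound each term of the sum by $Cn^{-\kappa}\log n$. Write $k^{-1/2}=h^2=n^{-v}$. We may assume $v\le\kappa$. Put $u=\kappa-v$ and $T=n^{u/\alpha}$. By (\ref{adm}) and A3, it suffices to show that $e_n(T)\le Cn^{-u}\log n$. This follows from (\ref{nomix}) if
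\begin{equation}\label{lp1}
u/\kappa_0+v/\kappa_2\le1.
\end{equation}
For $b>0$ it also follows from (\ref{mix}) with $\ell=\lceil n^{u/b}\rceil$, provided that $\ell\le n/3$ and
\begin{equation}\label{lp2}
u/\kappa_0+v/\kappa_1+(u/b-2v)_+/(d+1)\le1.
\end{equation}

Let $u_0=\kappa b/(b+\kappa_2)$. The left side of (\ref{lp1}) equals $\kappa/\kappa_3$ at $u=u_0$ and $\kappa/\kappa_0$ at $u=\kappa$. So (\ref{lp1}) holds on $[u_0,\kappa]$, which settles the case $b=0$. For $b>0$, the left side of (\ref{lp2}) is convex in $u$. It equals $\kappa/\kappa_1$ at $u=0$. At $u=u_0$ its last term is $v/2$, so it equals $\kappa/\kappa_3$. Thus (\ref{lp2}) holds on $[0,u_0]$. On this interval $u/b\le(1+b/\kappa_0)^{-1}<1$, so $\ell\le n/3$. This proves the first assertion.

For the second, condition on the covariates. Symmetrization and the maximal inequality for sums with random signs bound the expected supremum of the stochastic error by $C(\sum\hat p_t^2)^{1/2}$. The same bound holds for a single event. So (\ref{sumk}) holds without $\sqrt{\log n}$. Choosing $T$ to balance A3 and (\ref{nomix}) gives
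\[
\PP(k\text{ is not admissible})\le C\min\big(1,\ k^{1/(2\kappa_2)}/n\big)^{\kappa_0}.
\]
If $\kappa_0\ne\kappa_2$, the sum splits into two geometric series and is at most $Cn^{-\min(\kappa_0,\kappa_2)}$.\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{lower}}:
Let $f:\R^d\to[1/4,3/4]$ and let $A\subset[0,1)$ have measure $1/2$. Given the covariates, draw independent Bernoulli variables $\xi_t$ with means $f(Y_t)$. Then draw the $Z_t$ independently, uniformly on $A$ if $\xi_t=1$ and on $[0,1)\setminus A$ otherwise. Condition A1 holds, and A2 holds if the gradient and Hessian of $f$ have norm at most one. Until Step 4 we take $A=[0,1/2)$, so that $F(1/2|y)=f(y)$. Fix a smooth function $\chi$ supported in $(0,1)^d$ and equal to one on $[1/4,3/4]^d$.

\smallskip
\emph{Step 1: the exponent $\kappa^*$.} This is the standard argument for independent data. Let $T$ and $1/h$ be positive integers. Let the $Y_t$ be i.i.d., uniform on $[T,2T]^d$ with probability $\epsilon=(2\sqrt d\,T)^{-\alpha}$ and uniform on the unit ball otherwise. Divide $[T,2T]^d$ into cells $D$ of side $h$ with lower corners $x_D$. Put
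\[
f(x)=\tfrac12+ch^2\sum_D\sigma_D\,\chi((x-x_D)/h),
\]
with independent uniform signs $\sigma_D$.

Changing one sign changes the law of the sample by a Kullback--Leibler divergence of at most $K=Cn\epsilon(h/T)^dh^4$. Any test of that sign has average error at least $e^{-K}/4$ (Tsybakov, 2009, Theorem 2.2). Apply this to the cell containing $Y_{n+1}$. Every estimator of $f(Y_{n+1})$ then has average risk at least $ce^{-K}\epsilon h^2$. The choices $T=1$, $h\asymp n^{-1/(d+4)}$ and $T\asymp n^{1/(\alpha+d)}$, $h=1$ both keep $K$ bounded. They give $cn^{-\kappa_1}$ and $cn^{-\kappa_0}$.

\smallskip
\emph{Step 2: a covariate process for the exponent $\kappa_3$.} If $b>0$, define for $j\ge1$
\[
\epsilon_j=c_02^{-j\alpha},\qquad \ell_j=\lceil2^{j\alpha/b}\rceil,\qquad h_j=\ell_j^{-1/(d+5)},
\]
where $c_0$ is a small constant. If $b=0$, use only $j=1$ and take $\ell_1=n$.

Independently at each time, start at most one \emph{excursion}, choosing type $j$ with probability $\epsilon_j/\ell_j$. An excursion of type $j$ is active for $\ell_j$ steps. It is assigned a cube $Q$ chosen uniformly among the $2^{jd}$ unit lattice cubes of $[2^j,2^{j+1})^d$. If no excursion is active at time $t$, draw $Y_t$ uniformly from the unit ball. Otherwise take the active excursion that started last. If it has type $j$, cube $Q$ with lower corner $x_Q$, and age $i\in\{0,\dots,\ell_j-1\}$, put
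\[
Y_t=x_Q+\Big(\frac14+\frac{i}{4\ell_j}+\frac{h_j^2}{4}V_{t,1},\ \frac14+\frac12V_{t,2},\ \dots,\ \frac14+\frac12V_{t,d}\Big),
\]
where the $V_{t,m}$ are independent and uniform on $[0,1]$.

This process is stationary. An excursion of type $j$ is active at a given time with probability at most $\epsilon_j$, so A3 holds for small $c_0$. Ignoring the excursions started at times $\le0$ produces a future that is independent of the past. From time $t$ onwards it agrees with the true future, except with probability at most $\sum_{\ell_j>t}\epsilon_j$. Hence $\beta(t)\le2\sum_{\ell_j>t}\epsilon_j\le t^{-b}$, which is A4. The same bound holds for the pairs $(Y_t,Z_t)$.

Since $\ell_jh_j^2\ge1$, the density of $Y_t$ is at most $C\epsilon_j2^{-jd}$ on cubes of type $j$. Given the excursions, the $Y_t$ are independent, with densities at most $Ch_j^{-2}$ on the unit ball and on cubes of type at most $j$. So the density of $(Y_1,Y_t)$ is at most $C+C\sup_j\epsilon_j2^{-jd}h_j^{-2}$. This is finite for $b\ge1$.

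Let $j$ be the least index with $2^{j(\alpha+d)}\ell_j\ge n$, and write $\epsilon,\ell,h$ for $\epsilon_j,\ell_j,h_j$. Then
\begin{equation}\label{scale}
\epsilon h^2=\epsilon\ell^{-\kappa_2}\asymp n^{-\kappa_3}.
\end{equation}
Let $E$ be the event that exactly one excursion is active at time $n+1$, that it has type $j$, and that no other excursion with the same cube $Q$ is active during $[1,n+1]$. Summing over its starting time and cube gives
\[
\PP(E)\ge\epsilon\Big\{1-\sum_i\epsilon_i-\frac{(n+\ell)\epsilon}{2^{jd}\ell}\Big\}\ge\frac\epsilon2.
\]
On $E$, write $y=Y_{n+1}$. Every observed $Y_t\in Q$ satisfies $y_1-Y_{t,1}\ge-h^2$. Let
\[
H=\{1\le t\le n:\ Y_t\in Q,\ y_1-Y_{t,1}\le8h^2,\ |Y_t-y|\le h\}.
\]
Membership in $H$ requires $n+1-t\le33\ell h^2$, and the other $d-1$ coordinates are independent and uniform. So $\E(|H|\mid E)\le C\ell h^{d+1}=Ch^{-4}$. By Markov's inequality, there is an event $E'\subset E$ of probability at least $\epsilon/4$ on which $|H|\le Ch^{-4}$.

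\smallskip
\emph{Step 3: nonnegative weights.} Let $\mathcal G$ consist of the translates, to every cube used above, of the $d+2$ functions
\[
\chi(x),\quad x_1\chi(x),\ \dots,\ x_d\chi(x),\quad |x|^2\chi(x).
\]
Put $f=1/2+c_1\sum_{g\in\mathcal G}\sigma_gg$, with independent uniform signs and a small constant $c_1$. Condition on the covariate process and its excursions, on the event $E'$. Fix any $p_t\ge0$ with $\sum p_t\le1$, and put $\Delta_g=\sum p_tg(Y_t)-g(y)$. Consider
\[
\mathcal E=\frac12+\sum_tp_t\Big(\xi_t-\frac12\Big)-f(y)=c_1\sum_g\sigma_g\Delta_g+\sum_tp_t\{\xi_t-f(Y_t)\}.
\]
Jensen's inequality gives $\E|\mathcal E|\ge c_1\Delta$, where $\Delta=\max_g|\Delta_g|$. Given the signs, the last sum is centred, with variance at least $3\|p\|_2^2/16$ and fourth moment at most $3\|p\|_2^4$. Its mean absolute value is thus at least $c\|p\|_2$, and adding a constant reduces this by at most half. Hence $\E|\mathcal E|\ge c\max(\Delta,\|p\|_2)$.

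Suppose $\Delta\le c_2h^2$ for a small constant $c_2$. The functions attached to $Q$ then show that
\[
\sum_{Y_t\in Q}p_t\ge1-c_2,\qquad\Big|\sum_{Y_t\in Q}p_t(Y_t-y)\Big|+\sum_{Y_t\in Q}p_t|Y_t-y|^2\le Cc_2h^2.
\]
The points of $Q$ with $|Y_t-y|>h$ carry weight at most $Cc_2$. By Markov's inequality for the nonnegative numbers $y_1-Y_{t,1}+h^2$, those with $y_1-Y_{t,1}>8h^2$ carry weight at most $(1+Cc_2)/9$. So $H$ carries weight at least $1/2$, and $\|p\|_2\ge|H|^{-1/2}/2\ge ch^2$.

In all cases, $\E|\mathcal E|\ge ch^2$ on $E'$. For an estimator of the form (\ref{wnw}), $\mathcal E=\widehat F(1/2)-F(1/2|y)$. Together with (\ref{scale}) and Step 1, this proves (i).

\smallskip
\emph{Step 4: arbitrary probability forecasts.} Let $M=n^3$. Divide $[0,1)$ into $2M$ equal intervals, and let $A$ be the union of $M$ of them chosen uniformly at random. When evaluating $\widehat P$, extend $A$ and these intervals periodically to $\R$. Then $P(A|y)=f(y)$.

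Given $(Y,\sigma,\xi)$, two of $Z_1,\dots,Z_n$ fall in the same interval with probability at most $n^2/M$. Conditioning on no such coincidence, for each value of $(Y,\sigma,\xi)$, changes the average risk by at most $1/n$. Under the new law, symmetry shows that $Z=(Z_1,\dots,Z_n)$ is independent of $(Y,\sigma,\xi)$. Given all these variables, the interval containing $Z_t$ belongs to $A$ exactly when $\xi_t=1$. Every other interval belongs to $A$ with probability $(M-\sum\xi_t)/(2M-n)$, which is within $n/M$ of $1/2$.

Let $p_t$ be the mass that $\widehat P$ gives to the interval containing $Z_t$. These numbers are nonnegative, have sum at most one and depend only on $(Y,Z)$. With $\mathcal E$ formed from them,
\[
\big|\E\{\widehat P(A)-P(A|y)\mid Y,Z,\sigma,\xi\}-\mathcal E\big|\le n/M.
\]
Apply Jensen's inequality, and then Step 3 conditionally on $Z$. The risk averaged over $\sigma$ and $A$ is at least $cn^{-\kappa_3}-2/n$. Together with Step 1, this proves (ii).\hfill$\square$

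\medskip
\noindent\textbf{Proof of Theorem \ref{signed}}:
The lower bound is Step 1 above. For the upper bound we use local linear ridge regression and the determinant argument familiar from sequential regression (Abbasi-Yadkori, P\'al and Szepesv\'ari, 2011).

For each power of two $T$ with $1\le T\le n^{1/(\alpha+d)}$, take the unit lattice cubes $Q$ with $T\le1+\operatorname{dist}(0,Q)<2T$. Divide them into cells of side $h\asymp(T^{\alpha+d}/n)^{1/(d+4)}$. If $y=Y_{n+1}$ lies in no cell, use zero weights; this has probability at most $Cn^{-\kappa_0}$. If $y$ lies in the cell $D$, put $\phi(x)=(1,x-x_D)\one(x\in D)$ and
\[
\Sigma=\mathrm{Id}+\sum_{t=1}^n\phi(Y_t)\phi(Y_t)^\top,\qquad p_t=\phi(y)^\top\Sigma^{-1}\phi(Y_t),\qquad\Lambda=\phi(y)^\top\Sigma^{-1}\phi(y).
\]
Let $N$ be the number of observations in $D$. Then
\[
\|p\|_2\le\sqrt\Lambda,\qquad\|p\|_1\le\sqrt{N\Lambda},\qquad\Big|\sum p_t\phi(Y_t)-\phi(y)\Big|\le\sqrt\Lambda.
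\]
Apply Taylor's theorem, and Lemma \ref{noise} to the positive and negative parts of the weights. The error is at most
\begin{equation}\label{ridge}
C\big\{h^2+\sqrt\Lambda\,(\sqrt{\log n}+h^2\sqrt N)\big\}
\end{equation}
plus a remainder. The error never exceeds $C\sqrt n$, so this remainder, including the exceptional event of the lemma, has mean at most $Cn^{-1/2}$.

By stationarity we may average over the forecast origins $t=1,\dots,n$. At origin $t$, the quantity $\Lambda$ is at most the value $\Lambda_t$ computed from $Y_1,\dots,Y_{t-1}$ alone, and $N$ is at most the number $N'$ of visits to $D$ in $(-n,n]$. Since $\Lambda_t\le d+1$ and $\prod_t(1+\Lambda_t)=\det\Sigma$, we have $\sum_t\Lambda_t\le C\log n$. Hence $\sum_t\sqrt{\Lambda_t}\le C\sqrt{N'\log n}$.

With $\pi_D=\PP(Y_1\in D)$, the cell $D$ therefore contributes at most $C(h^2\pi_D+\sqrt{\pi_D/n})\log n$ to the mean of (\ref{ridge}). For a given $T$ there are at most $C(T/h)^d$ cells, of total mass at most $CT^{-\alpha}$. By the Cauchy--Schwarz inequality they contribute at most
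\[
CT^{-\alpha}(T^{\alpha+d}/n)^{\kappa_1}\log n\le Cn^{-\kappa^*}\log n.
\]
Summing over $T$ completes the proof.\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{ar}}:
By A1, $\{Y_t\}$ is a Markov chain. Following the classical method of Harris (1956), we observe it only on a small set. Partition $\R$ into intervals of length $1/(2d^2L)$, and let $Q$ be a product of $d$ such intervals with $\PP(Y_1\in Q)>0$. By the recurrence theorem, the chain returns to $Q$ infinitely often from almost every starting point in $Q$. On these points the first-return kernel $K$ is well defined, and it preserves $\mu=\PP(Y_1\in\cdot\mid Y_1\in Q)$.

Start two copies of the chain at $x,x'\in Q$. As long as their new responses agree, their lag vectors differ by at most $|x-x'|$. By A2, we can couple them so that the first $d$ responses agree with probability at least $1-dL|x-x'|\ge1/2$. On this event the copies coincide from step $d$ onwards. Before that step they lie in the same cubes of the partition. So they return to $Q$ at the same times and agree at the $d$th return. Thus $K^d$ contracts total variation by a factor $1/2$, and
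\[
\|K^j(x,\cdot)-\mu\|_{\mathrm{TV}}\le2^{-\lfloor j/d\rfloor}.
\]
This bound does not depend on how long the returns take.

Let $W_1,W_2,\dots$ be the states at the successive visits to $Q$ from time $1$ onwards, if there are any. For $m\ge C$, the law of $(W_{\lceil m/2\rceil},\dots,W_m)$ given $W_1$ is within $Ce^{-cm}$ of its stationary version. Apply (\ref{mix}) to that version, translated to the origin, with $T=1$ and $\ell=\lceil C\log m\rceil$. It follows that $W_m$ is exposed relative to its predecessors with probability at most $Ckh^{-d}(\log m)^2/m$.

Sum over $m\le n$ and use stationarity as in the proof of (\ref{nomix}). We obtain
\[
n\,\PP(Y_{n+1}\in Q,\ Y_{n+1}\text{ is exposed})\le Ckh^{-d}(\log n)^3.
\]
At most $CT^d$ cubes meet the ball of radius $T$, so $e_n(T)\le CT^dkh^{-d}(\log n)^3/n$.

Now repeat the proof of Theorem \ref{upper} with $u+v=\kappa^*$. Since $u/\kappa_0+v/\kappa_1\le1$, each term of the sum in (\ref{sumk}) is at most $Cn^{-\kappa^*}(\log n)^3$. The theorem follows.\hfill$\square$

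\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Abbasi-Yadkori, Y., P\'al, D. and Szepesv\'ari, C. (2011). Improved algorithms for linear stochastic bandits. \emph{Adv. Neural Inf. Process. Syst.} 24.

Arroyo, M. and Ortiz, M. (2006). Local maximum-entropy approximation schemes. \emph{Internat. J. Numer. Methods Engrg.} 65.

Cai, Z. (2002). Regression quantiles for time series. \emph{Econometric Theory} 18.

Chazal, F., Cohen-Steiner, D. and M\'erigot, Q. (2011). Geometric inference for probability measures. \emph{Found. Comput. Math.} 11.

Dai, D., Wu, K. and Politis, D. N. (2026). Distributional conformal prediction for Markov processes. arXiv:2605.24848.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory} 10.

Fan, J. and Gijbels, I. (1996). \emph{Local Polynomial Modelling and Its Applications}. Chapman and Hall.

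Gupta, M. R., Gray, R. M. and Olshen, R. A. (2006). Nonparametric supervised learning by linear interpolation with maximum entropy. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 28.

Hall, P., Wolff, R. C. L. and Yao, Q. (1999). Methods for estimating a conditional distribution function. \emph{J. Amer. Statist. Assoc.} 94.

Han, Y., Jana, S. and Wu, Y. (2021). Optimal prediction of Markov chains with and without spectral gap. arXiv:2106.13947.

Harris, T. E. (1956). The existence of stationary measures for certain Markov processes. \emph{Proc. Third Berkeley Symp.} 2.

He, S. and Yang, Y. (2026). Conformal prediction for multi-step forecasting: conditional coverage and sharp score calibration rates. arXiv:2611.12004.

Kohler, M., Krzy\.zak, A. and Walk, H. (2009). Optimal global rates of convergence for nonparametric regression with unbounded data. \emph{J. Statist. Plann. Inference} 139.

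Kunkel, L., Trabs, M. and Gneiting, T. (2026). Minimax theory for distributional regression under a general class of multivariate scoring rules. arXiv:2612.00385.

Mathew, D. C., Hareesh, G. and Kattumannil, S. K. (2024). Non-parametric estimation of conditional quantiles for time series with heavy tails. arXiv:2407.15564.

Sart, M. (2014). Estimation of the transition density of a Markov chain. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 50.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.\par}
\end{document}
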